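# LogLap – A Closed-Form Softmax for Every Tractable Problem: Assignment, Matching and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which linear optimization problems have a closed-form analogue of softmax. For every polytope over which one can optimize in polynomial time, we construct a smooth straight-line program of polynomial size that computes a convex function. Its gradient maps the scores diffeomorphically onto the interior of the polytope and tends to the hard optimizer as the temperature goes to zero. One program serves all real scores and all temperatures, with no branching, sampling or stopping criterion. Conversely, such a program yields polynomial-size Boolean circuits for the hard problem. In particular, we obtain an exactly doubly stochastic soft assignment that parameterizes the Birkhoff polytope, and corresponding layers for general matchings and for bounded linear programs.

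## 1. Introduction

A discrete decision inside a neural network often maximizes a score $\langle p,x\rangle$ over a polytope $P$. The simplex gives argmax, the hypersimplex gives top-$k$ selection, and the Birkhoff polytope gives assignment. The maximizer is piecewise constant in $x$, so gradient training requires a relaxation. For the simplex this is softmax, which has four useful properties:

- **(S1)** it is one finite expression, whatever the scores and the temperature;
- **(S2)** it is the gradient of a smooth convex function;
- **(S3)** it maps the scores, modulo directions orthogonal to $P$, diffeomorphically onto the relative interior of $P$;
- **(S4)** it tends to the hard decision at zero temperature.

With LapSum, Struski et al. (2025) gave a closed-form parameterization of the top-$k$ polytope that has the correct hard limit. They derived soft ranks and soft permutations from the same function. Their soft permutation of $d$ items has only $d$ inputs, so it does not address assignment with a general $d\times d$ score matrix. That problem is usually relaxed by Sinkhorn iteration, whose guarantees for a fixed number of steps deteriorate as the temperature falls.

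We ask how far the closed-form approach extends. Here a *closed form* is a straight-line program whose size does not depend on the scores or the temperature (Definition 4.1). We show that efficient solvability of the hard problem is the only requirement. Specifically, we

- construct a polynomial-size layer with (S1)–(S4), called LogLap, for every tractable polytope (Theorems 3.2 and 4.2);
- show that its potential approximates the log-Laplace transform of $P$, with three derivatives, to a *relative* accuracy that is uniform over all real scores;
- prove that tractability is necessary (Theorem 5.2).

The polynomial has large degree. The result settles existence and is not a practical replacement for Sinkhorn iteration.

## 2. Related Work

**Closed-form relaxations** rely on special structure, such as order (Blondel et al., 2020; Struski et al., 2025), a dynamic program (Mensch & Blondel, 2018), or a determinant (Koo et al., 2007). Constructions that are convex gate by gate meet lower bounds. Pure dynamic programs for assignment have exponential size (Jerrum & Snir, 1982), as do input-convex maxout networks for matching (Hertrich & Loho, 2024).

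**General relaxations** are defined implicitly by a convex program (Cuturi, 2013; Amos & Kolter, 2017) or by an expectation over perturbed scores (Berthet et al., 2020). They are evaluated by a solver or by sampling.

**Exact circuits** are the closest earlier results. Hertrich & Sering (2025) asked whether the optimal matching value has polynomial-size ReLU networks. A recent preprint (arXiv:2612.21167) turns Boolean optimization circuits into polynomial-size circuits for the optimal value at every real objective. The gradient of that value is still piecewise constant. Softening the maxima in a circuit with subtraction guarantees neither convexity nor feasibility of the gradient. Our proof does not use these circuits.

The **log-Laplace transform** of a convex body is the conjugate of the entropic barrier (Bubeck & Eldan, 2015). Its gradient traces the path of simulated annealing (Kalai & Vempala, 2006). Exact evaluation of this gradient is #P-hard even at the origin (Rademacher, 2007).

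Several **classical techniques** enter the proof. We glue Taylor polynomials as in Whitney (1934), with weights obtained from random partitions (Lee & Naor, 2005). We round an iteration on randomly shifted grids (Saks & Zhou, 1999) and fix the random bits by a union bound (Adleman, 1978). Separating the scales of an objective goes back to Frank & Tardos (1987) and Vavasis & Ye (1996). The new step is to compress these scales smoothly, with derivatives that are polynomially bounded in a degenerating metric.

## 3. General soft-argmax theory based on the log-Laplace transform

We first show that any sufficiently good approximation of one reference function has properties (S2)–(S4). Section 4 constructs such an approximation in closed form.

### 3.1. Function $\Lambda$

Let $P\subset\mathbb R^N$ be a polytope of dimension $n\ge1$ whose vertex coordinates are rationals of at most $N$ bits. Appending zero coordinates makes $N$ as large as needed. For $U$ uniform on $P$, put
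$$\Lambda(x)=\log \mathbb E\,e^{\langle U,x\rangle},\qquad h(x)=\max_{p\in P}\langle p,x\rangle,\qquad g_x(p)=h(x)-\langle p,x\rangle .$$
We call $g_x(p)$ the *gap* of $p$.

Projection onto $n$ suitable coordinates writes $P=p_0+AP'$ with $P'$ full-dimensional, and then $\Lambda_P(x)=\langle p_0,x\rangle+\Lambda_{P'}(A^Tx)$. We therefore assume that $P\subset\mathbb R^n$ is full-dimensional. In general, our statements refer to the relative interior and to scores modulo directions orthogonal to $P$.

Let $\mu_x$ be the probability measure on $P$ with density proportional to $e^{\langle p,x\rangle}$. Its mean is $m(x)=\nabla\Lambda(x)$, and its covariance defines the *local norm*
$$\|u\|_x^2=\operatorname{Var}_{\mu_x}\langle p,u\rangle=D^2\Lambda(x)[u,u].$$
We write $\|\cdot\|_x$ also for the induced norm of multilinear forms, and put
$$|f|_x=\max_{0\le k\le3}\|D^kf(x)\|_x .$$
Norms without a subscript are Euclidean.

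Throughout, $C$ denotes absolute constants and $K$ denotes numbers $2^{\mathrm{poly}(N)}$ depending only on $N$. Both may grow from line to line. For an affine subspace (a *flat*) $E$, let $\Pi_E$ be the orthogonal projection onto its direction space, and let $Q_E=I-\Pi_E$. We have $\operatorname{diam}P\le K$. If vertices $w_0,\dots,w_j$ span $E$, Cramer's rule gives
$$\|\Pi_Eu\|\le K\max_i|\langle w_i-w_0,u\rangle|. \tag{1}$$

Linear images of log-concave measures are log-concave. We use three standard facts about a real log-concave variable $Y$ (Lovász & Vempala, 2007; Karlin et al., 1961):

- $\mathbb E|Y|^k\le C(\mathbb E|Y|)^k$ for $1\le k\le6$;
- the density of $Y$ is at most $1/\mathrm{sd}(Y)$;
- $\mathrm{sd}(Y)\le\mathbb EY$ if $Y\ge0$.

The second fact and Chebyshev's inequality show that, for log-concave $Y$ and $Y'$,
$$d_{TV}(Y,Y')\le\tfrac14\ \Longrightarrow\ \mathrm{sd}(Y)\le8\,\mathrm{sd}(Y'). \tag{2}$$

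**Lemma 3.1.** *There is an absolute rational constant $\kappa\in(0,1)$ such that, for all $x,u\in\mathbb R^n$:*

(a) *$\|D^k\Lambda(x)\|_x\le C$ for $2\le k\le4$. If $\|u\|_x\le\kappa$, the norms at $x$ and $x+u$ agree within a factor $2$.*

(b) *$g_x(m(x))\le n$ and $\|x\|_x\le n$.*

(c) *$|\langle p-m(x),u\rangle|\le C(n+g_x(p))\|u\|_x$ for all $p\in P$.*

(d) *$\|su\|_{sx}\le Cn\|u\|_x$ for $0<s\le1$.*

(e) *$\|u\|/(K(1+\|x\|))\le\|u\|_x\le K\|u\|$.*

*Proof.* Parts (a) and (b) are known (Bubeck & Eldan, 2015; Kalai & Vempala, 2006), and we recall the arguments.

(a) The derivatives are cumulants, which are bounded by moment comparison and Hölder's inequality. Hence $|\frac d{ds}\log\|w\|_{x+su}|\le C\|u\|_{x+su}$. Integrate first for $w=u$ and then for general $w$.

(b) For an optimal vertex $v$, the function
$$s^n\int_Pe^{s\langle p-v,x\rangle}dp=\int_{s(P-v)}e^{\langle q,x\rangle}dq$$
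is nondecreasing in $s$. Its logarithmic derivative at $s=1$ is $n-g_x(m(x))$. Also $\|x\|_x=\mathrm{sd}(g_x)\le\mathbb Eg_x\le n$.

(c) Scale so that $\|u\|_x=\kappa$. By (a) and (b), $\langle m(x+u)-m(x),x+u\rangle\le4\kappa(n+\kappa)$. Using (b) at $x+u$,
$$\langle p,x+u\rangle\le\langle m(x+u),x+u\rangle+n\le\langle m(x),x+u\rangle+Cn .$$
Thus $\langle p-m(x),u\rangle\le g_x(p)+Cn$. The same holds for $-u$.

(d) The mean of $g_x$ under $\mu_{sx}$ is at most $n/s$. Integrate (c) against $\mu_{sx}$ and use moment comparison.

(e) The upper bound follows from $\operatorname{diam}P\le K$. The lower bound follows from (c) and (1) with $E=\mathbb R^n$. ∎

### 3.2. Soft argmax

**Theorem 3.2.** *Let $\Phi$ be smooth, with $|\Phi-\Lambda|_x\le\varepsilon<1$ for all $x$. For $\alpha>0$ put $p_\alpha(x)=\nabla\Phi(x/\alpha)$. Then:*

1. *$\Phi$ is strictly convex, and $p_\alpha$ is Lipschitz with constant $(1+\varepsilon)(\operatorname{diam}P)^2/(4\alpha)$.*
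2. *Every affine function $a\ge0$ on $P$ satisfies $|a(p_\alpha(x))-a(m(x/\alpha))|\le\varepsilon\,a(m(x/\alpha))$.*
3. *$p_\alpha$ is a diffeomorphism of $\mathbb R^n$ onto the interior of $P$.*
4. *$0\le h(x)-\langle p_\alpha(x),x\rangle\le(1+\varepsilon)\alpha n$. If the maximizer is unique, $p_\alpha(x)$ converges to it as $\alpha\to0^+$.*

*Proof.* By scaling, take $\alpha=1$. The Hessian of $\Phi$ lies between $1-\varepsilon$ and $1+\varepsilon$ times the covariance of $\mu_x$. This gives claim 1.

The left side in claim 2 is at most $\varepsilon\,\mathrm{sd}_{\mu_x}(a)\le\varepsilon\,\mathbb E_{\mu_x}a$, which proves that claim. Taking $a$ to be the slack of each facet shows that $\nabla\Phi(x)$ is interior. Taking $a=g_x$ and using Lemma 3.1(b) gives claim 4.

The Hessian is positive definite, so $\nabla\Phi$ is an injective local diffeomorphism. For interior $q$, the function $\Lambda(x)-\langle q,x\rangle$ tends to infinity with $\|x\|$. Hence $\Phi(x)-\langle q,x\rangle$ attains a minimum, and there $\nabla\Phi=q$. ∎

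## 4. Theory behind LogLap

Fix a smoothed ReLU, that is, a convex $C^\infty$ function $\rho$ with $\rho(u)=0$ for $u\le0$ and $\rho(u)=u-\frac12$ for $u\ge1$. A $C^3$ polynomial spline also works and gives the corresponding finite smoothness.

**Definition 4.1.** A *closed form of size $s$* is a straight-line program with rational constants and gates $+,-,\times,\div,\exp,\log,\rho$, described by at most $s$ bits. Intermediate results may be reused. At every real input $x$, all divisors and arguments of $\log$ must be at least $2^{-s}$, and all intermediate values must have modulus at most $(2+\|x\|)^s$.

Every closed form is smooth. Backpropagation gives its gradient and Hessian–vector products with a constant factor more operations, using $\rho'$ and $\rho''$.

A family of polytopes is *tractable* if Boolean circuits of size $\mathrm{poly}(N,b)$ return an optimal vertex for every rational objective of $b$ bits. A polynomial-time algorithm suffices.

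**Theorem 4.2.** *For $P$ in a tractable family and $0<\varepsilon<1$, there is a closed form $\Phi$ of size $\mathrm{poly}(N,1/\varepsilon)$ such that*
$$|\Phi-\Lambda|_x\le\varepsilon\qquad\text{for every real }x .$$
*Given a polynomial-time optimization algorithm, a randomized algorithm outputs such a $\Phi$ in time $\mathrm{poly}(N,1/\varepsilon)$, with probability at least $1-2^{-N}$.*

We call $\nabla\Phi$ the LogLap layer. The difficulty is that $\|\cdot\|_x$ degenerates as $x$ grows, at different rates in different directions, so no absolute error bound suffices. We first treat scores in a ball of exponential radius, and then compress all other scores into that ball.

We use two algorithmic results.

- **(A1)** Membership in $P$, the affine hull of $P$, and linear optimization over $P\cap E$ for a rational flat $E$ reduce in polynomial time to linear optimization over $P$ (Grötschel et al., 1988).
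- **(A2)** For rational $c$, one can estimate $\int_Pe^{\langle p,c\rangle}dp$ within relative error $r$ with probability $0.99$, and sample $\mu_c$ within total variation $r$. With the oracles in (A1), the time is polynomial in $N$, $1/r$, the bit length of $c$ and the number of output digits (Lovász & Vempala, 2006).

### 4.1. Discrete steps without branches

The function $S(u)=\rho(2u)-\rho(2u-1)$ takes values in $[0,1]$. It equals $0$ for $u\le0$ and $1$ for $u\ge1$.

**Reading digits.** Fix an integer $b\ge1$ and a small rational $\delta>0$. For real $u$, put $w_b=u+2^b$ and, for $i=b,\dots,0$,
$$d_i=S\Big(\frac12+\frac{w_i-2^i}\delta\Big),\qquad w_{i-1}=w_i-2^id_i .$$
Give this reading the weight
$$\beta(u)=\prod_i\chi(w_i-2^i),\qquad\chi(w)=S(w/\delta-1)+S(-w/\delta-1).$$
The digit $d_i$ is an exact bit when $|w_i-2^i|\ge\delta/2$, while $\chi$ vanishes on $[-\delta,\delta]$. Thus, for $|u|<2^b$:

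- $\beta(u)\in[0,1]$, and $\beta(u)=1$ if $\operatorname{dist}(u,\mathbb Z)\ge2\delta$;
- near each point of the support of $\beta$, the $d_i$ are constant and are the binary digits of $\lfloor u\rfloor+2^b$;
- consequently $|\beta^{(k)}(u)|\le(Cb/\delta)^k$ for $k\le3$.

**Boolean circuits.** The gates $1-a$ and $aa'$ simulate NOT and AND, and they preserve $[0,1]$. We decode a rational output as
$$\frac{\sum_i2^ia_i-\sum_i2^ia_i'}{1+\sum_i2^ia_i''}.$$
This is defined and bounded even if the inputs are not exact bits.

**Lemma 4.3.** *Let $a(x)\in\mathbb R^n$ be a closed form with $\|a(x)\|\le2^b$. Let $G(z,x)$ run a Boolean circuit on a rational vector $z$ and then apply a program to $x$ and the output bits. Assume this program satisfies Definition 4.1 whenever those bits lie in $[0,1]$. If $G(z,x)=f(x)$ for all $z\in2^{-b}\mathbb Z^n$ with $\|z-a(x)\|_\infty\le2^{-b}$, then $f$ has a closed form, with polynomial overhead in size.*

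*Proof.* For $i=0,\dots,n$, read all coordinates of $2^ba(x)+\frac i{n+1}\mathbf 1$ with $\delta=1/(4n+4)$. Let $2^bz_i$ be the vector read, and let $\beta_i$ be the product of its weights. Each coordinate is at distance less than $2\delta$ from $\mathbb Z$ for at most one $i$. Hence some $\beta_i$ equals $1$, and $f=\sum_i\beta_iG(z_i,x)/\sum_i\beta_i$. ∎

### 4.2. Bounded scores

**Proposition 4.4.** *For $R\ge2$ there is a closed form $\Psi$ of size $\mathrm{poly}(N,\log R,1/\varepsilon)$ with $|\Psi-\Lambda|_x\le\varepsilon$ whenever $\|x\|<R$.*

*Proof.* Let $r\le\kappa/(9\sqrt n)$ be a positive rational, to be chosen last. Write $A$ for quantities polynomial in $N$, $\log R$ and $\log(1/r)$.

**Local models.** Let $\mathcal G$ be the set of points of $2^{-b}\mathbb Z^n$ of norm at most $2^b$, for a sufficiently large $b\le A$. For each $c\in\mathcal G$ we need a rational cubic polynomial $T_c$ and a rational matrix $U_c$ with
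$$|T_c-\Lambda|_c\le r^4,\qquad\tfrac12\|u\|_c\le\|U_cu\|\le2\|u\|_c. \tag{3}$$

Use (A2) to estimate $\Lambda(c)$, and use polynomially many samples to estimate the first three cumulants of $\mu_c$. Take $U_c$ to be an approximate Cholesky factor of the estimated covariance. Chebyshev's inequality, applied in coordinates where $\mu_c$ is isotropic, gives any inverse-polynomial accuracy with probability $0.9$. By Lemma 3.1(e), polynomially many digits suffice.

Repeating the estimate and keeping a run that is close to most others reduces the failure probability below $2^{-N-1}/|\mathcal G|$. One choice of random bits then works for all $c$. Fixing it gives a polynomial-size Boolean circuit $c\mapsto(T_c,U_c)$.

**Rounding along a ray.** Put $s_0=0$ and $s_k=(1+\kappa/n)^{k-J}$ for $1\le k\le J$. By Lemma 3.1(b,e), we can choose $J\le A$ so that
$$\|(s_k-s_{k-1})x\|_{s_{k-1}x}\le\kappa\qquad(1\le k\le J,\ \|x\|<R).$$
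Let $\delta=1/(12nJ)$. A *seed* $\omega=(\omega_1,\dots,\omega_J)$ consists of vectors in $[0,1)^n$ whose coordinates are multiples of $\delta$. Starting from $c_0=0$, define
$$\xi_k=r^{-1}U_{c_{k-1}}(s_kx-c_{k-1})+\omega_k ,$$
and let $c_k$ be the rounding to $2^{-b}\mathbb Z^n$ of
$$c_{k-1}+rU_{c_{k-1}}^{-1}(\lfloor\xi_k\rfloor-\omega_k).$$

We claim that
$$\|c_k-s_kx\|_{s_kx}\le9\sqrt n\,r. \tag{4}$$
If this holds for $k-1$, the norms at $c_{k-1}$ and $s_kx$ agree within a factor $4$. By (3), the floor then contributes at most $8\sqrt n\,r$. The final rounding contributes at most $r$. This proves (4), and Lemma 3.1(e) shows that $c_k\in\mathcal G$. The same comparison gives $\|\xi_k\|_\infty\le1+8/r$.

Implement the floors by the readings of Section 4.1, and let $\psi_\omega(x)$ be the product of their $nJ$ weights. Near a point of its support all the $c_k$ are constant. There $\xi_k$ is affine, and Lemma 3.1(d) gives
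$$\|D\xi_k[u]\|\le8r^{-1}\|s_ku\|_{s_kx}\le Cnr^{-1}\|u\|_x .$$
Therefore
$$\|D^i\psi_\omega(x)\|_x\le(A/r)^i\qquad(i\le3). \tag{5}$$

**Covering.** Fix $x$, choose $\omega$ uniformly, and run the recursion with exact floors. Given the earlier steps, each coordinate of $\xi_k$ is at distance less than $3\delta$ from $\mathbb Z$ with probability at most $6\delta$. With probability at least $\frac12$ this happens for no coordinate at any step. In that case $\psi_\omega=1$ within Euclidean distance $r\delta/K$ of $x$.

The ball of radius $R$ has a net of this mesh with at most $2^A$ points. A random set of at most $A$ seeds therefore satisfies $Z:=\sum_\omega\psi_\omega\ge1$ on the whole ball, with probability at least $1-2^{-N-1}$.

**Gluing.** Define
$$\Psi(x)=\frac{\sum_\omega\psi_\omega(x)\,T_{c_J(\omega,x)}(x)}{Z+1-S(2Z-1)} .$$
The denominator is always at least $\frac12$, and it equals $Z$ on the ball. On the support of $\psi_\omega$, Taylor's theorem with (3), (4) and Lemma 3.1(a) gives
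$$\|D^i(T_{c_J}-\Lambda)(x)\|_x\le Cn^2r^{4-i}\qquad(i\le3).$$
The weights $\psi_\omega/Z$ sum to one and satisfy (5) with a larger $A$. Leibniz's rule yields $|\Psi-\Lambda|_x\le Ar$. Since $A$ depends on $r$ only through $\log(1/r)$, we can take $1/r=\mathrm{poly}(N,\log R,1/\varepsilon)$. ∎

### 4.3. Compression of scales

Suppose that the vertices in a flat $E$ score far better than all the others. Shrinking the component of $x$ orthogonal to $E$ then changes $\Lambda$ by an almost explicit amount. We use this once in each dimension.

**Gap levels.** For $0\le j\le n$, let $\sigma_j=\sigma_j(x)$ be the least $\sigma$ such that the vertices of gap at most $\sigma$ span a flat of dimension at least $j$. These levels are continuous in $x$, and $\sigma_0=0$. Put $\sigma_{n+1}=\infty$.

If $\sigma_j<\sigma_{j+1}$, the vertices of gap less than $\sigma_{j+1}$ span a $j$-dimensional flat $E_j$. The flats $E_j$ are nested, and each is locally constant where it is defined. We write $\Pi_j,Q_j$ for their projections.

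**A smooth scale.** Let $E$ be a $j$-dimensional flat spanned by vertices. Choose points $q_0^E,\dots,q_j^E\in P\cap E$ such that every point of $P\cap E$ equals $q_0^E+\sum_ia_i(q_i^E-q_0^E)$ with $|a_i|\le2$. This is a barycentric spanner, which can be found with polynomially many optimizations over $P\cap E$ (Awerbuch & Kleinberg, 2008). We compute it deterministically from the reduced echelon description of $E$, so it depends only on $E$. Put
$$\ell_E(x)=\Big(1+\sum_i\langle q_i^E-q_0^E,x\rangle^2\Big)^{1/2},\qquad\ell_j=\ell_{E_j}(x).$$
The flat $E_j$ contains an optimal vertex. The spanner property and (1) therefore give
$$g_x\le4n\ell_j\ \text{ on }P\cap E_j,\qquad\sigma_j\le4n\ell_j,\qquad\|\Pi_jx\|\le K\sigma_j,\qquad\ell_j\le K(1+\sigma_j). \tag{6}$$

**The recursion.** Let $M$ be an integer that is large compared with all the numbers $K$. Start with $y_n=x$ and $\tau_n=\ell_n$. For $j=n-1,\dots,0$, put $\theta_j=\tau_{j+1}/M^{n-j}$. If $E_j$ is defined, set
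$$t_j=\exp\big(-\rho(\log(\theta_j/\ell_j))\big),\qquad y_j=(\Pi_j+t_jQ_j)y_{j+1},\qquad\tau_j=t_j\tau_{j+1}, \tag{7}$$
$$\Delta_j=(n-j)\log t_j+\langle q_0^{E_j},y_{j+1}-y_j\rangle. \tag{8}$$
Otherwise set $t_j=1$, $y_j=y_{j+1}$, $\tau_j=\tau_{j+1}$ and $\Delta_j=0$. The potential is
$$\Phi(x)=\Psi(y_0)+\sum_{j=0}^{n-1}\Delta_j. \tag{9}$$

Call stage $j$ *active* if $E_j$ is defined and $\theta_j\ge\ell_j$. An inactive stage has $t_j=1$. Since $u-\frac12\le\rho(u)\le u$ for $u\ge0$, an active stage has
$$\ell_j\le t_j\theta_j\le2\ell_j. \tag{10}$$
The flats are nested, so $\Pi_jy_{j+1}=\Pi_jx$.

We say that a flat $E$ is *$\Gamma$-separated for $z$* if
$$\langle v-w,Q_Ez\rangle\ge\Gamma(1+\|\Pi_Ez\|)$$
for all $v\in E$ and all vertices $w\notin E$.

**Proposition 4.5.** *Let $v$ be an optimal vertex for $x$. For every $j$:*

(a) *$1\le\tau_j\le KM^{n-j}(1+\sigma_j)$ and $\|y_j\|\le K\tau_j$. In particular, $\|y_0\|\le KM^n$.*

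(b) *The vertex $v$ is optimal for $y_j$, and $\min\{g_{y_j}(w),\sigma_j\}=\min\{g_x(w),\sigma_j\}$ for all vertices $w$.*

(c) *Let stage $j$ be active, and suppose that*
$$|\langle v-w,z-y_{j+1}\rangle|\le\tfrac12\big(1+g_{y_{j+1}}(w)\big)$$
*for all vertices $w$. Then $E_j$ is $(M/K)$-separated for $(\Pi_j+tQ_j)z$ whenever $t\ge t_j/2$.*

*Proof.* (a) If $E_j$ is defined, then $\tau_j\le2M^{n-j}\ell_j$, and (6) gives the upper bound. Otherwise $\tau_j=\tau_{j+1}$ and $\sigma_j=\sigma_{j+1}$, so the bound is inherited.

At an active stage, $\tau_j\ge\ell_j\ge1$ by (10). Hence $\|y_j\|/\tau_j\le\|y_{j+1}\|/\tau_{j+1}+K$ by (6). Since $\|x\|\le K\tau_n$, this proves (a).

Part (a) at level $j+1$ says that $1+\sigma_{j+1}\ge M\theta_j/K$. Thus
$$\theta_j\ge1\ \Longrightarrow\ \sigma_{j+1}\ge M\theta_j/K. \tag{11}$$

We prove (b) and (c) by downward induction. Assume (b) for $j+1$. If stage $j$ is inactive, (b) follows from $\sigma_j\le\sigma_{j+1}$.

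Let stage $j$ be active, and take $z$ as in (c). By (6), vertices $w\in E_j$ satisfy $|\langle v-w,z\rangle|\le7n\ell_j$. So $1+\|\Pi_jz\|\le K\ell_j\le K\theta_j$ by (1). Vertices $w\notin E_j$ satisfy $\langle v-w,z\rangle\ge(\sigma_{j+1}-1)/2$. By (11), they therefore satisfy $\langle v-w,Q_jz\rangle\ge M\theta_j/K$. Now (10) gives
$$\langle v-w,tQ_jz\rangle\ge M\ell_j/K ,$$
which proves (c).

Take $z=y_{j+1}$ and $t=t_j$. Vertices outside $E_j$ then satisfy $\langle v-w,y_j\rangle\ge M\ell_j/K>\sigma_j$. Vertices in $E_j$ satisfy $\langle v-w,y_j\rangle=g_x(w)$. This proves (b). ∎

**Proposition 4.6.** *The functions $y_j,\tau_j,\Delta_j$ are jointly computed by a closed form of size $\mathrm{poly}(N,\log M)$.*

*Proof.* The initial values are closed forms. Suppose $y_{j+1}$ and $\tau_{j+1}$ have been computed. The vector $y_{j+1}/\theta_j$ has norm at most $KM^n$. We apply Lemma 4.3 to it, with a precision for which every admissible approximation $z$ satisfies
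$$|g_z-g_{y_{j+1}}/\theta_j|\le1\quad\text{on }P.$$

Consider the following Boolean routine on $z$. Find an optimal vertex $v_0$ and set $E=\{v_0\}$. While $\dim E<j$:

1. Describe $E$ by at most $n$ rational equations $\langle a,p-v_0\rangle=0$ with $\|a\|\le K$. Scale them so that each vertex outside $E$ violates one of them by at least $4n+2$. The bound on vertex bit lengths permits this.
2. Maximize each of the objectives $z\pm a$ over $P$.
3. If some returned vertex lies outside $E$, adjoin it to $E$. Otherwise report failure.

Every returned vertex has $g_z\le K$, by comparison with $v_0$. If a vertex outside $E$ has $g_z\le4n+1$, it beats all of $P\cap E$ for one of the objectives, so the routine continues. By (6) and Proposition 4.5(b), the routine therefore succeeds whenever stage $j$ is active.

On failure, use $t_j=1$. On success, evaluate (7) and (8) with the flat $E$ found. This choice is implemented by multiplying $\log t_j$ by the success bit. The result is correct for every admissible $z$:

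- On failure, the stage is inactive.
- On success with $\theta_j<1$, both the true and the computed $t_j$ equal $1$, because $\ell_E\ge1$.
- On success with $\theta_j\ge1$, the $j+1$ vertices found have gap at most $K\theta_j$ for $y_{j+1}$. By (11) this is less than $\sigma_{j+1}$. Proposition 4.5(b) shows that $E_j$ is defined and equals $E$.

Even with inexact bits we have $\ell_E\ge1$ and $\theta_j\ge M^{-n}$, so all gates are defined. All values are bounded by $2^{\mathrm{poly}(N,\log M)}(1+\|x\|)^2$. Each stage adds polynomially many gates, and Lemma 4.3 completes the proof. ∎

### 4.4. Control of derivatives

**Proposition 4.7.** *For every $x$, the function (9) satisfies*
$$|\Phi-\Lambda|_x\le Cn^C\big(|\Psi-\Lambda|_{y_0}+(K/M)^{1/4}\big).$$

The proof is in Appendix B. The polynomial prefactor matters, because sampling gives $\Psi$ only inverse-polynomial accuracy.

*Proof of Theorem 4.2.* Choose $M$, with $\log M=\mathrm{poly}(N,\log(1/\varepsilon))$, so that the second term in Proposition 4.7 contributes at most $\varepsilon/2$. Apply Proposition 4.4 with radius $R=2KM^n$ and accuracy $\varepsilon/(2Cn^C)$. By Proposition 4.5(a), $y_0$ always lies in this ball, so the error bound follows.

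Proposition 4.6 makes (9) a closed form of polynomial size. The only random choices are the bits and seeds fixed in Proposition 4.4. ∎

## 5. Applications and limits

### 5.1. Soft assignment and other layers

**Corollary 5.1.** *For every $d\ge2$ and $0<\varepsilon<1$, there is a convex closed form $\Phi$ on $d\times d$ matrices, of size $\mathrm{poly}(d,1/\varepsilon)$, such that $\mathcal P_\alpha(X)=\nabla\Phi(X/\alpha)$ has the following properties for all $\alpha>0$.*

- *Its values are exactly the doubly stochastic matrices with positive entries.*
- *$\mathcal P_\alpha(X)=\mathcal P_\alpha(X')$ if and only if $X_{ij}-X'_{ij}=u_i+v_j$ for some vectors $u,v$.*
- *$\langle\mathcal P_\alpha(X),X\rangle$ is within $(1+\varepsilon)\alpha(d-1)^2$ of the optimal assignment value.*
- *If the optimal permutation is unique, $\mathcal P_\alpha(X)$ converges to its matrix as $\alpha\to0^+$.*

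*Proof.* The Birkhoff polytope is tractable and has dimension $(d-1)^2$. Apply Theorems 4.2 and 3.2. ∎

The same theorems apply to general matchings, to matroid intersections with polynomial-time independence tests, and to the feasible set of every bounded rational linear program.

### 5.2. Necessity of tractability

**Theorem 5.2.** *Assume that $\rho$ can be evaluated in time polynomial in the number of digits. A family of polytopes is tractable if and only if it has convex closed forms $\Phi$ of size $\mathrm{poly}(N)$ with $\nabla\Phi(x)\in P$ and $g_x(\nabla\Phi(x))\le K$ for all $x$.*

*Proof.* One direction follows from Theorems 4.2 and 3.2. For the other, let $x$ be rational and $q>0$. Then
$$\frac{\Phi(2qx)-\Phi(qx)}q=\int_1^2\langle\nabla\Phi(sqx),x\rangle\,ds\in\Big[h(x)-\frac Kq,\ h(x)\Big].$$
By the magnitude bounds in Definition 4.1, each gate amplifies small errors by a factor of polynomial bit length. A polynomial-size Boolean circuit can therefore evaluate the left side to polynomially many digits.

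The number $h(x)$ is a rational of polynomial bit length. For exponentially large $q$, continued fractions recover it exactly. A small lexicographic perturbation of $x$ makes one of its optimal vertices the unique maximizer. Difference quotients of $h$ then give the coordinates of that vertex. ∎

In particular, travelling salesman polytopes have no such closed forms unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 6. Conclusions

A polynomial-size closed form with the properties of softmax exists for every tractable linear optimization problem, and for no other. Its convexity, feasibility and hard limit are exact, although it is assembled from approximate data.

The construction leaves three questions open. It is not known whether the program can be found deterministically, or whether analytic gates suffice. Our soft assignment is also permutation-equivariant only up to an entrywise factor $(1+\varepsilon)/(1-\varepsilon)$, by Theorem 3.2(2). An exactly equivariant version of practical size would be valuable.

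## A. Limiting case: widely separated scales

**Lemma A.1.** *Let $E$ be a flat of dimension $j<n$ spanned by vertices, with projections $\Pi,Q$. Let $v\in P\cap E$ and $\Lambda_v=\Lambda-\langle v,\cdot\rangle$. Put $L=\Pi+tQ$ with $t>0$. There is a $K$ such that, if $E$ is $\Gamma$-separated for both $z$ and $Lz$, and $\eta:=K/\Gamma\le\frac14$, then:*

(i) *$|\Lambda_v(z)-\Lambda_v(Lz)-(n-j)\log t|\le\eta$;*

(ii) *the image of $\mu_{Lz}$ under $p\mapsto v+L(p-v)$ is within total variation $\eta$ of $\mu_z$;*

(iii) *$\|Qu\|_z\le64\|u\|_z$ for all $u$.*

*Proof.* The set $F=P\cap E$ is the face exposed by $Qz$. Let $\mathcal C$ be the cone generated by $Q(P-v)$. We compare $P$ with the orthogonal product $F+\mathcal C$ under the weight $e^{\langle p-v,z\rangle}$.

**Fibres.** For $q\in\mathcal C$, put
$$P_q=\{f\in E:f+q\in P\},\qquad\gamma=-\langle q,z\rangle,\qquad s=\frac{\gamma}{\Gamma(1+\|\Pi z\|)} .$$
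Write a point $f+q\in P$ as a convex combination of vertices, and let $\lambda$ be the total weight outside $E$. Separation gives $\lambda\le s$. Hence $\|q\|\le Ks$ and $\operatorname{dist}(f,F)\le Ks$. By homogeneity, the first bound holds on all of $\mathcal C$.

By Cramer's rule, the facet hyperplanes of $Q(P-v)$ that miss $0$ are at distance at least $1/K$ from $0$. So if $\lambda=K\|q\|\in(0,1]$, there is a point $f_1\in P_{q/\lambda}$. Convexity then gives $(1-\lambda)F+\lambda f_1\subset P_q$.

Also by Cramer's rule, $F$ contains a relative ball of radius $1/K$, with centre $o$, say. Put $F_a=o+a(F-o)$ for $a>0$, and $F_a=\emptyset$ otherwise. Comparing support functions, we obtain
$$F_{1-Ks}\subset P_q\subset F_{1+Ks}. \tag{12}$$

**Weights.** Let $I(a)=\int_{F_a}e^{\langle f-v,z\rangle}df$, with counting measure if $j=0$. For $a>0$, a change of variables shows that $I(a)/I(1)$ lies between the two numbers $a^j\exp(\pm K|a-1|\,\|\Pi z\|)$. Therefore
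$$I(1+Ks)\le e^{K\gamma/\Gamma}I(1),\qquad I(1-Ks)\ge(1-K\gamma/\Gamma)I(1).$$
By (12), the symmetric difference $P_q\triangle F$ has weight at most $2(e^{K\gamma/\Gamma}-1)I(1)$.

Under the probability density proportional to $e^{-\gamma}$ on $\mathcal C$, the variable $\gamma$ has the Gamma distribution with shape $n-j$. Integrating over $q$, the weight of $P\triangle(F+\mathcal C)$ divided by the weight of $F+\mathcal C$ is at most
$$2\big((1-K/\Gamma)^{-(n-j)}-1\big).$$
This is at most $K/\Gamma$, with a larger $K$. The same estimate holds for $Lz$.

**Conclusion.** With $F+\mathcal C$ in place of $P$, claims (i) and (ii) hold without error, by the substitution $q\mapsto tq$. The estimate above transfers them to $P$.

Under the normalized weight on $F+\mathcal C$, the variables $\langle p,\Pi u\rangle$ and $\langle p,Qu\rangle$ are independent. So $\mathrm{sd}\langle p,Qu\rangle\le\mathrm{sd}\langle p,u\rangle$ there. This measure is log-concave, and two applications of (2) give (iii). ∎

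## B. Calculation of derivatives

*Proof of Proposition 4.7.* Fix $x$ and an optimal vertex $v$. Let $\eta=K/M$.

**Neighbourhood of $x$.** The flats of the active stages are constant near $x$, and the inactive stages remain inactive. If $E_j$ is defined at $x$, the latter follows from continuity of $\theta_j$ and $\ell_j$. Otherwise $\sigma_j=\sigma_{j+1}$ at $x$, whereas an active stage has $\sigma_{j+1}\ge\sigma_j+1$ by (6) and (11). Below, sums and products run over the stages active at $x$.

**Comparison of norms.** The matrices $L_j=\Pi_j+t_j(x)Q_j$ are symmetric and commute, because the flats are nested. Put $L^{(j)}=\prod_{i\ge j}L_i$, so that $y_j=L^{(j)}x$.

By Proposition 4.5(c) and Lemma A.1(ii), the image of $\mu_{y_j}$ under $p\mapsto v+L^{(j)}(p-v)$ is within total variation $n\eta\le\frac14$ of $\mu_x$. By (2),
$$\tfrac18\|u\|_x\le\|L^{(j)}u\|_{y_j}\le8\|u\|_x. \tag{13}$$
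The total variation errors add up over the stages, so the factor $8$ is lost only once. Lemma A.1(iii) at $y_{j+1}$, combined with (13), gives
$$\|Q_ju\|_x\le C\|u\|_x\qquad\text{for active }j. \tag{14}$$

**Free compression factors.** Introduce a variable $\zeta_j$ for each active stage, and define
$$Y(u,\zeta)=L^{(0)}\exp\Big(\sum_j\zeta_jQ_j\Big)(x+u),$$
$$H(u,\zeta)=\Lambda_v(Y(u,\zeta))+\sum_j(n-j)\big(\log t_j(x)+\zeta_j\big)-\Lambda_v(x+u).$$
Thus $Y$ compresses $x+u$ with the factors $t_j(x)e^{\zeta_j}$. Give $(u,\zeta)$ the norm $\|u\|_x+\|\zeta\|_1$. By (13), (14) and $\|x\|_x\le n$, the derivatives of $Y$ of orders $1$ to $4$ are at most $Cn$ on the unit ball, when measured in $\|\cdot\|_{y_0}$.

Restrict to the ball of radius $a=1/(C'n^2)$, for a sufficiently large absolute constant $C'$. Let $z$ be the partially compressed vector that enters stage $j$. The same bounds give $\|z-y_{j+1}\|_{y_{j+1}}\le Cna$. Applying Lemma 3.1(c) to $v$ and to a vertex $w$, we get
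$$|\langle v-w,z-y_{j+1}\rangle|\le Cn^2a\big(1+g_{y_{j+1}}(w)\big).$$
So Proposition 4.5(c) applies at every stage, both with $t=1$ and with $t=t_j(x)e^{\zeta_j}$. Summing Lemma A.1(i) gives $|H|\le n\eta$ on this ball.

The vertex $v$ is optimal for both $x$ and $y_0$. By Lemma 3.1(a,c), the derivatives of $\Lambda_v$ of orders $1$ to $4$ are at most $Cn$ within local distance $\kappa$ of either point. The chain rule gives $\|D^4H\|\le Cn^5$ on the ball of radius $a$.

Put $b=\eta^{1/4}$, which is at most $a$ since $M$ is large. Along any unit direction, the cubic Taylor polynomial of $H$ at $0$ is bounded on $[-b,b]$ by $n\eta+Cn^5b^4$. Its $k$-th coefficient is at most $Cb^{-k}$ times this bound. By polarization,
$$\|D^kH(0,0)\|\le Cn^5\eta^{1/4}\qquad(0\le k\le3). \tag{15}$$

**Derivatives of the factors $t_j$.** The function $\ell_j$ is the Euclidean norm of an affine vector function of the scores. By Lemma 3.1(c) and (6), an increment $u$ changes that vector by at most $Cn^{3/2}\ell_j\|u\|_x$. Hence, with $B=Cn^{3/2}$,
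$$\|D^k\log\ell_j\|_x\le B^k\qquad(1\le k\le3).$$
This also holds for $j=n$.

Put $\lambda_j=\log\tau_j$ and $f_j=\log(M^{n-j}\ell_j)$. At an active stage, (7) reads $\lambda_j=\lambda_{j+1}-\rho(\lambda_{j+1}-f_j)$. Therefore
$$D^k\lambda_j=(1-\rho')D^k\lambda_{j+1}+\rho'D^kf_j+R_k .$$
Here $R_1=0$. Writing $\varphi=\lambda_{j+1}-f_j$, the other remainders satisfy
$$\|R_2\|_x\le C\|D\varphi\|_x^2,\qquad\|R_3\|_x\le C\big(\|D\varphi\|_x\|D^2\varphi\|_x+\|D\varphi\|_x^3\big).$$
Since $0\le\rho'\le1$, the first two terms form a convex combination, so the bounds grow only additively over the stages. The first three derivatives of every $\lambda_j$ are thus at most $B$, $CnB^2$ and $Cn^2B^3$, respectively. As $\log t_j=\lambda_j-\lambda_{j+1}$, the functions
$$\zeta_j(u)=\log t_j(x+u)-\log t_j(x)$$
have their first three derivatives at $0$ bounded by $Cn^C$.

**Conclusion.** The vertex $v$ lies in every active flat, so it can replace $q_0^{E_j}$ in (8). The linear terms in (9) then telescope. For small $u$ we obtain
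$$(\Phi-\Lambda)(x+u)=(\Psi-\Lambda)\big(Y(u,\zeta(u))\big)+H(u,\zeta(u)).$$
The proposition follows from the chain rule at $u=0$, the bounds on $Y$ and $\zeta$, and (15). ∎
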